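# Two-mode Networks: The Price of Protected Neighbors under Weak Edge Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak edge differential privacy asks that a network be $\epsilon$-indistinguishable from at least $r$ neighboring networks with no edge in common. We study the statistical cost of $r$ in the bipartite $\beta$-model with $m\le n$ events, $n$ actors and bounded parameters, when privacy is required on all graphs and $\log n/m\ll\epsilon\le1$. Let $\sigma=1-r/(mn)$ be the fraction of neighbors that may be unprotected. We find the optimal maximum error of the actor parameters, with its constant, for every $\sigma$ outside a logarithmic window at $\epsilon$. For $\epsilon\ll(\log n/m)^{1/2}$ this error, on the scale of the degrees, is asymptotically $\{\log n+\log(1/\sigma)\}/(2\epsilon)$ if $\sigma\gg\epsilon$. It jumps to $\log n/\epsilon$, its value under classical edge privacy, if $\sigma\ll\epsilon/\log n$. The lower bounds cover all mechanisms. The first value is attained by truncating Laplace noise at a proxy for the degree that few edge additions can change; this mechanism is not claimed to be computationally efficient. We also find optimal rates for simultaneous upper confidence bounds, again outside a logarithmic window, and for a relaxation that allows common edges.

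**Keywords:** Differential privacy, Minimax lower bound, Phase transition, Truncated Laplace mechanism, Two-mode network

## 1. Introduction

A two-mode network records which of $n$ actors take part in which of $m$ events. The affiliations are often confidential, so a curator may publish only a noisy degree sequence. Under edge differential privacy (Dwork et al., 2006; Nissim et al., 2007), the law of the output must be nearly unchanged when any one of the $mn$ possible affiliations is switched.

Wang, Yan, Jiang and Leng (2022) proposed a weaker standard, $(\epsilon,r)$-weak edge differential privacy (WEDP). It protects only $r$ of the $mn$ neighboring graphs, provided that these have no common edge. Their mechanism adds non-negative noise to the degrees, and at a graph with $q$ edges it protects exactly $q$ neighbors. For bounded parameters, $n/m=O(1)$ and $\epsilon\gg(\log n/n)^{1/2}$, their moment estimator in the bipartite $\beta$-model has maximum error $O_p\{(1+\epsilon^{-1})(\log n/n)^{1/2}\}$. At $r=mn$ the standard becomes classical edge privacy. This leaves open how many more neighbors can be protected before the benefit of the weaker standard disappears.

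Earlier results concern the two ends of this range. Under classical edge privacy, Karwa and Slavković (2016) and Chang et al. (2024) constructed estimators for the $\beta$-model. Mandal and Nandy (2026) obtained its $\ell_2$ minimax rate up to logarithmic factors, and Cai et al. (2023) studied optimal rates for the Bradley–Terry–Luce model. At the other end, protecting deletions alone is an instance of one-sided or asymmetric privacy (Kotsogiannis et al., 2020; Takagi et al., 2021), and Takagi et al. proved an optimality property of one-sided geometric noise for counts. Truncated and non-negative noise have also been studied under $(\epsilon,\delta)$-privacy (Geng et al., 2020; Case et al., 2021). There the lower end of the support moves with the count, so no added edge is protected in the sense of WEDP. To our knowledge, no earlier lower bound or mechanism exhibits a trade-off in $r$.

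This paper determines that trade-off for bounded parameters, with privacy required on all graphs. The first three contributions assume $\log n/m\ll\epsilon\le 1$. Write $\sigma=1-r/(mn)$.

First, we prove a lower bound on the maximum error of the actor parameters for all WEDP mechanisms. It shows that WEDP gives no first-order gain over classical edge privacy when $\sigma\ll\epsilon/\log n$. There is also no gain if the unprotected pairs lie in a fixed set of size $o(mn/\log n)$.

Second, we construct a mechanism whose unprotected pairs depend on the data and which attains the lower bound, with its constant, when $\sigma\gg\epsilon$. If also $\sigma=n^{-o(1)}$, it is asymptotically as accurate in maximum error as the best mechanism that protects deletions alone. Thus, when $\epsilon\to0$, the number of protected neighbors can be raised from $q$ to $(1-o(1))mn$ at no first-order cost.

Third, we show that $r$ changes the rate for simultaneous upper confidence bounds. Their optimal excess has privacy term $\log(e/\sigma)/(m\epsilon)$ if $\sigma\ge\epsilon\log n$, and $\log n/(m\epsilon)$ if $\sigma\le\epsilon/\log n$.

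Finally, we allow the protected neighbors to share $k$ edges and put no constraint on added edges. If $m\epsilon+k/n\gg\log n$, the optimal root mean squared error has order $m^{-1/2}+(m\epsilon+k/n)^{-1}$. This includes $\epsilon=0$, where a deterministic release is rate optimal.

Section 2 describes the model and the privacy standard. Section 3 presents the lower bound, the mechanism and the estimator. Section 4 gives the two results on rates, and Section 5 lists open questions. Proofs are collected in the Appendix.

## 2. The model and the privacy standard

### 2.1 The bipartite β-model

Let $m\le n$, and identify a bipartite graph with its affiliation matrix $X=(x_{i,j})\in\{0,1\}^{m\times n}$. The entries are independent, with
$$
\mathbb P_\theta(x_{i,j}=1)=\mu(\alpha_i+\beta_j),\qquad \mu(t)=\frac{e^t}{1+e^t},\qquad \beta_n=0 .
$$
The parameter $\theta=(\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_{n-1})$ lies in $\Theta=\{\|\theta\|_\infty\le B\}$ for a fixed $B>0$. All edge probabilities then lie in $[a,1-a]$, where $a=\mu(-2B)$.

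Write $d_i$ and $b_j$ for the row and column sums, and $X_j$ for the $j$th column. The variance of $b_j$ is
$$
v_j=v_j(\theta)=\sum_{i=1}^m\mu'(\alpha_i+\beta_j)\asymp m .
$$
Limits are taken as $n\to\infty$, with $m$, $\epsilon$ and $r$ depending on $n$. Constants $C$ may depend on $B$ and other fixed quantities. The symbols $O_p$ and $o_p$ are uniform over $\Theta$ and over the nodes. Except in Section 4.2, we assume
$$
\epsilon\le1,\qquad m\epsilon/\log n\to\infty . \tag{1}
$$
We put
$$
\rho=\sqrt{\frac{\log n}{m}}+\frac{\log n}{m\epsilon},
$$
which tends to zero under (1).

### 2.2 Weak edge differential privacy

Let $Q(\cdot\mid G)$ be a mechanism, and let $G'$ differ from $G$ in one pair $(i,j)$. We call $G'$ a *protected neighbor* of $G$ if
$$
Q(A\mid G)\le e^{\epsilon}Q(A\mid G')\quad\text{for every measurable set }A .
$$
Otherwise we say that the pair is *exposed* at $G$.

**Definition 1** (Wang et al., 2022). A mechanism is $(\epsilon,r)$-WEDP if, for every graph $G$,

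(i) $G$ has at least $r$ protected neighbors;

(ii) no edge belongs to $G$ and to all of its protected neighbors.

The original definition permits a restricted class of graphs; we use all $2^{mn}$ graphs. We allow $r=0$, meaning that only (ii) is imposed. Post-processing preserves protected neighbors, so an estimator computed from a WEDP release is WEDP.

The only neighbor of $G$ that lacks an edge $e\in G$ is $G-e$. Hence (ii) says that no edge is exposed. Given (ii), condition (i) says that at most $\sigma mn$ non-edges are exposed, where
$$
\sigma=1-\frac{r}{mn}.
$$
Classical edge privacy is the case $\sigma=0$. The non-negative Laplace mechanism exposes every non-edge, because the output equal to the true degrees becomes impossible once an edge is added.

## 3. Differentially private estimation with r protected neighbors

### 3.1 A lower bound

For $v>0$ and $\ell\in[0,\infty]$, define
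$$
\psi(v,\ell)=\max\Big\{x+z:\ x\ge0,\ \ 0\le z\le \ell/\epsilon,\ \ \frac{x^2}{2v}+\epsilon z\le\log n\Big\}. \tag{2}
$$
This describes the largest of $n$ errors, each made of a sampling part $x$ and a noise part $z$ capped at $\ell/\epsilon$. The maximum is attained at
$$
z^*=\min\{\ell/\epsilon,\ (\log n/\epsilon-v\epsilon/2)_+\}.
$$
The optimal error turns out to be the average of an uncapped and a capped extreme:
$$
R_j(\theta,\ell)=\frac{\psi(v_j,\infty)+\psi(v_j,\ell)}{2v_j}.
$$
We have $R_j\asymp\rho$ uniformly in $\ell$. Also, for $\kappa\ge1$,
$$
\psi(v,\ell)\le\psi(\kappa v,\ell)\le\kappa^{1/2}\psi(v,\ell). \tag{3}
$$

**Theorem 1.** *Assume (1), and let $\hat\beta$ be any sequence of $(\epsilon,r)$-WEDP estimators. Suppose that one of the following holds:*

*(a) $\ell=\log(1/\sigma)$;*

*(b) $\ell=\infty$ and $\sigma=o(\epsilon/\log n)$;*

*(c) $\ell=\infty$, and all exposed pairs lie in a set $\mathcal E$ that does not depend on the graph, with $|\mathcal E|=o(mn/\log n)$.*

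*There is $C=C(B)$ such that, for every fixed $c\in(0,1)$ and every sequence $\theta^0$ with $\|\theta^0\|_\infty\le B/2$,*
$$
\inf_{\|\theta-\theta^0\|_\infty\le C\rho}\ \mathbb P_\theta\big(|\hat\beta_j-\beta_j|\le cR_j(\theta,\ell)\text{ for all }j<n\big)\to0 .
$$

The proof raises one actor's parameter and follows the edges as they arrive. A protected arrival reduces the probability of an output event by at most a factor $e^{-\epsilon}$. An exposed arrival reduces it by at most $\epsilon$ additively, which gives (a). Under (b), a typical path has no exposed arrival at all. Under (c), the exposed arrivals can be placed first, where they do little harm.

### 3.2 A truncated Laplace mechanism

To attain (a), we cut off the lower tail of the noise. The cut-off must follow the degree while staying fixed under almost every edge addition. Part (c) rules out computing it from a small fixed subsample. The next lemma provides a suitable proxy for the degree. Write $|\mathbf x|$ for the number of ones in $\mathbf x$.

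**Lemma 1.** *There are constants $C_0$ and $\lambda\ge2$, depending only on $a$, such that the following holds for large $n$. Let $m\le n$, let $w$ be an integer with $C_0\log n\le w\le am/4$, and put $\Lambda=2\lambda m/w$. Then there is a function $D:\{0,1\}^m\to[0,m]$ with these properties.*

*(a) Changing a zero to a one increases $D$ by an amount in $[0,\Lambda]$. At every $\mathbf x$, this amount is nonzero for at most $w$ of the zeros.*

*(b) $D(\mathbf x)\le|\mathbf x|+\Lambda\log n$ for every $\mathbf x$.*

*(c) If $\mathbf x$ has independent entries with arbitrary means in $[a,1-a]$, then*
$$
\mathbb P\big(\big|D(\mathbf x)-|\mathbf x|\big|>\Lambda u\big)\le4e^{-u}\quad\text{for all integers }0\le u\le3\log n .
$$

The construction builds on the random formulas of Talagrand (1996), which O'Donnell and Wimmer (2007) used to approximate the majority function. Our version is real-valued, has bounded increments, and works for all these product measures at once. Its selection rule is akin to the Poisson functional representation of Li and El Gamal (2018).

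Suppose $\sigma\ge\epsilon$. Fix $\eta\in(0,1/3)$ and apply Lemma 1 with $w=\lfloor a\sigma m/4\rfloor$. This is allowed for large $n$ by (1), and it gives $\Lambda\asymp1/\sigma$. Set
$$
\epsilon'=(1-2\eta)\epsilon,\qquad h=\Lambda\log n+\frac{\log(\Lambda/\eta)}{\epsilon'} .
$$

**Algorithm 1.** Given $X$, release the following independently.

1. For each event $i$, release $\tilde d_i$, equal to $d_i$ plus Laplace noise of scale $1/(\eta\epsilon)$.
2. For each actor $j$, release $\tilde b_j$, drawn from the density proportional to $e^{-\epsilon'|y-b_j|}\,\mathbf 1\{y\ge D(X_j)-h\}$.

The *untruncated release* omits the indicator in Step 2. It is the usual Laplace mechanism and is $(\epsilon,r)$-WEDP for every $r\le mn$.

**Theorem 2.** *Assume (1) and $\sigma\ge\epsilon$. For large $n$, Algorithm 1 is $(\epsilon,r)$-WEDP. Given $X$, the density of $\tilde b_j-b_j$ is at most twice the Laplace density of scale $1/\epsilon'$. With probability $1-O(n^{-2})$, uniformly over $\Theta$,*
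$$
\min_j(\tilde b_j-b_j)\ge-\frac{\log(1/\sigma)+C}{\epsilon'}-\frac{C\log n}{\sigma}. \tag{4}
$$

### 3.3 The estimator and its asymptotic properties

Given a release $(\tilde d,\tilde b)$, put $\omega=(\sum_i\tilde d_i-\sum_j\tilde b_j)/m$. Let the pilot estimator $\check\theta$ maximize
$$
\sum_i\alpha_i(\tilde d_i-\omega)+\sum_j\beta_j\tilde b_j-\sum_{i,j}\log(1+e^{\alpha_i+\beta_j}) \tag{5}
$$
over $\Theta$. Then define $\beta'_j$, $\tilde\beta_j$ and $\tilde\alpha_i$, in this order, by
$$
\sum_i\mu(\check\alpha_i+\beta_j')=\tilde b_j,\qquad \tilde\beta_j=\beta'_j-\beta'_n,\qquad \sum_j\mu(\tilde\alpha_i+\tilde\beta_j)=\tilde d_i .
$$
A solution that does not exist is replaced by zero. Put $\hat v_j=\sum_i\mu'(\check\alpha_i+\beta'_j)$.

**Lemma 2.** *Let $\xi_i=\tilde d_i-\mathbb Ed_i$ and $\zeta_j=\tilde b_j-\mathbb Eb_j$. Suppose that, for some $\rho_0\to0$,*
$$
\mathbb E\xi_i^2\le C(n\rho_0)^2,\quad \mathbb E\zeta_j^2\le C(m\rho_0)^2,\quad \|\xi\|_\infty=o_p(n),\quad\|\zeta\|_\infty=o_p(m).
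$$
*Then $\hat v_j=(1+o_p(1))v_j$, and*
$$
\tilde\beta_j-\beta_j=(1+o_p(1))\frac{\zeta_j}{v_j}+O_p(\rho_0),\qquad |\tilde\alpha_i-\alpha_i|\le\frac{C|\xi_i|}{n}+O_p(\rho_0).
$$

After truncation, the two extremes of the noise have different sizes. We therefore center the estimator at the midpoint of their range:
$$
\hat\beta_j=\tilde\beta_j-\frac{\psi(\hat v_j,\infty)-\psi(\hat v_j,\ell)}{2\hat v_j}. \tag{6}
$$

**Theorem 3.** *Assume (1) and fix $c>1$. Use either Algorithm 1 with $\ell=\log(1/\sigma)$, assuming $\sigma/\epsilon\to\infty$, or the untruncated release with $\ell=\infty$. If $\eta=\eta(c)$ is small enough, the estimator (6) satisfies*
$$
\inf_{\theta\in\Theta}\mathbb P_\theta\big(|\hat\beta_j-\beta_j|\le cR_j(\theta,\ell)\text{ for all }j<n\big)\to1 .
$$
*Moreover, $\|\tilde\alpha-\alpha\|_\infty$ is $O_p(\rho)$, and it is $o_p(\rho)$ if $m=o(n)$.*

Theorems 1 and 3 match when $\sigma\gg\epsilon$ and when $\sigma\ll\epsilon/\log n$. If $\epsilon\gg(\log n/m)^{1/2}$, they match for every $\sigma$, since then $R_j=(2\log n/v_j)^{1/2}$ for all $\ell$.

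The effect of $r$ is clearest under high privacy. Let $\mathcal L=\max_{j<n}v_j|\hat\beta_j-\beta_j|$. Call $L_n$ the *optimal error* if the supremum of $\inf_\Theta\mathbb P_\theta(\mathcal L\le cL_n)$ over $(\epsilon,r)$-WEDP estimators tends to one for each $c>1$ and to zero for each $c<1$. By (2),
$$
0\le\psi(v,\ell)-\min(\ell,\log n)/\epsilon\le(2v\log n)^{1/2}.
$$
This gives the following consequence of Theorems 1–3.

**Corollary 1.** *If $\log n/m\ll\epsilon\ll(\log n/m)^{1/2}$, the optimal error is*
$$
L_n=\begin{cases}\dfrac{\log n+\log(1/\sigma)}{2\epsilon},&\sigma\gg\epsilon,\\[2mm] \dfrac{\log n}{\epsilon},&\sigma\ll\epsilon/\log n .\end{cases}
$$

For example, take $m=n$, $\epsilon=n^{-\gamma_1}$ with $1/2<\gamma_1<1$, and $\sigma\asymp n^{-\gamma_2}$. The constant multiplying $\log n/\epsilon$ is $(1+\gamma_2)/2$ for $0\le\gamma_2<\gamma_1$. It jumps to $1$ for $\gamma_2>\gamma_1$.

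## 4. Two settings in which the rate changes

### 4.1 Simultaneous upper confidence bounds

Non-negative noise never understates a degree. The corresponding inferential task is to bound all parameters from above with little excess. Let $\Delta^*$ be the infimum of those $\Delta$ for which some $(\epsilon,r)$-WEDP output $(U_1,\dots,U_{n-1})$ satisfies
$$
\inf_{\theta\in\Theta}\mathbb P_\theta\Big(U_j\ge\beta_j\text{ for all }j<n,\quad \frac1{n-1}\sum_{j<n}(U_j-\beta_j)\le\Delta\Big)\ge0.9 . \tag{7}
$$

**Theorem 4.** *Under (1),*
$$
\Delta^*\asymp\sqrt{\frac{\log n}{m}}+\frac{L}{m\epsilon},\qquad L=\begin{cases}\log(e/\sigma),&\sigma\ge\epsilon\log n,\\ \log n,&\sigma\le\epsilon/\log n .\end{cases}
$$

For instance, let $m=n$, $\epsilon=n^{-3/4}$ and $\sigma\asymp1/\log n$. The optimal excess has order $\log\log n/(n\epsilon)$, compared with $\log n/(n\epsilon)$ under classical edge privacy. So WEDP can be better by an unbounded factor even when $r/(mn)\to1$.

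### 4.2 Allowing common edges

We now measure the cost of condition (ii). Call a mechanism *$(\epsilon,k)$-relaxed* if, for every $G$, at most $k$ edges are common to $G$ and all its protected neighbors. Equivalently, at most $k$ edges are exposed. A graph with $q$ edges then has at least $q-k$ protected neighbors, and nothing is required of its non-edges. The mechanism of Wang et al. (2022) has $k=0$.

**Theorem 5.** *Let $0\le\epsilon\le1$, $0\le k\le mn$ and $(m\epsilon+k/n)/\log n\to\infty$. Put*
$$
\rho_*=\frac1{\sqrt m}+\frac1{m\epsilon+k/n}.
$$
*There is a constant $c>0$ such that, for large $n$, every $(\epsilon,k)$-relaxed estimator satisfies*
$$
\sup_{\theta\in\Theta}\mathbb P_\theta\big(n^{-1/2}\|\hat\beta-\beta\|_2\ge c\rho_*\big)\ge1/2 .
$$
*Conversely, some $(\epsilon,k)$-relaxed estimator has $n^{-1/2}\|\hat\beta-\beta\|_2=O_p(\rho_*)$. If $k\ge\epsilon mn$, it can be taken to be deterministic and $(0,k)$-relaxed.*

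Suppose $m=n$ and $\epsilon=0$. The non-private rate $n^{-1/2}$ is then attained with $k\asymp n^{3/2}$, a vanishing fraction of the edges of a typical graph, and with no $k$ of smaller order.

## 5. Discussion

Both conditions in Definition 1 have a critical scale near $\epsilon mn$ exposed pairs. Beyond it, exposed non-edges shorten one tail of the error, while exposed edges reduce the privacy term in the rate.

Several questions remain. Corollary 1 does not cover $\epsilon/\log n\lesssim\sigma\lesssim\epsilon$. The exact constants concern the actor parameters; when $m\asymp n$, we have not optimized the constants for both modes together. The proxy in Lemma 1 is obtained by the probabilistic method, and its direct evaluation takes time exponential in $w$. A polynomial-time version would make Algorithm 1 practical. Finally, bounded parameters exclude sparse networks, for which a different proxy may be needed.

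## Appendix A.

We first prove the lower bound, then analyze the construction, and finally prove the results of Section 4.

### A.1 Proofs for Theorem 1

Fix $\theta^0$ and numbers $0<\Delta_j\le C\rho$ for $j<n$. In this subsection $v_j=v_j(\theta^0)$. We use a prior with $\alpha=\alpha^0$ and $\beta_j=\beta^0_j+\tau_j$, where the $\tau_j$ are independent. With probability $1/3$ each, $\tau_j$ equals $0$, equals $\Delta_j$, or is uniform on $[0,\Delta_j]$. Since $|(\log\mu')'|\le1$, we have $v_j(\theta)=(1+o(1))v_j$ on the support of the prior.

Let $\mathbb P_{j,t}$ be the joint law of the other $\tau$'s, the graph and the output when $\tau_j=t$. Call an event *$j$-observable* if it is determined by the output and $(\tau_l)_{l\ne j}$.

Let $e_j(X)$ be the number of exposed non-edges in column $j$, and put
$$
M_j=\int_0^{\Delta_j}\mathbb E_{j,t}\,e_j(X)\,dt .
$$
Every graph has $\sum_je_j(X)\le\sigma mn$. Averaging over the prior and keeping only its uniform components gives
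$$
\sum_{j<n}M_j/\Delta_j\le3\sigma mn . \tag{8}
$$

Couple the graphs $X(t)$, $0\le t\le\Delta_j$, by keeping the other columns fixed and setting
$$
x_{i,j}(t)=\mathbf 1\{V_i\le\mu(\alpha^0_i+\beta^0_j+t)\},
$$
with independent uniform variables $V_i$. Let $Z$ be the number of entries in which $X(t)$ and $X(t')$ differ. Then
$$
\operatorname{Var}Z\le\mathbb EZ=(1+o(1))v_j|t-t'| . \tag{9}
$$

**Lemma 3.** *Let $A$ be $j$-observable, let $T$ be determined by the graph, and let $y\ge0$. For $t,t'\in[0,\Delta_j]$,*
$$
\mathbb P_{j,t'}(A\cap T)\ge e^{-y}\big\{\mathbb P_{j,t}(A)-\mathbb P(\epsilon Z>y)-\mathbb P_{j,t'}(T^c)-\Gamma\big\}.
$$
*Here $\Gamma=0$ if $t'\le t$, and $\Gamma=\min(1,\epsilon e^y)M_j$ otherwise. If the exposed pairs of column $j$ always lie in a fixed set $\mathcal E_j$, one may instead take $\Gamma=\epsilon|\mathcal E_j|\Delta_j$.*

**Proof.** Condition on the coupled graphs and on $(\tau_l)_{l\neq j}$, so that $A$ is a set of outputs. Put $Q_0=Q(A\mid X(t))$ and $Q_1=Q(A\mid X(t'))$. We show that
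$$
Q_1\ge e^{-y}(Q_0-\Gamma^*)\quad\text{on }\{\epsilon Z\le y\}, \tag{10}
$$
for a variable $\Gamma^*\ge0$ with $\mathbb E\Gamma^*\le\Gamma$. Since $Q_0\le1$, this implies
$$
Q_1\mathbf 1\{X(t')\in T\}\ge e^{-y}\big(Q_0-\Gamma^*-\mathbf 1\{\epsilon Z>y\}-\mathbf 1\{X(t')\notin T\}\big),
$$
and the lemma follows by taking expectations.

A step to a protected neighbor multiplies $Q(A\mid\cdot)$ by at least $e^{-\epsilon}$. If $t'\le t$, all steps are deletions, so (10) holds with $\Gamma^*=0$.

Now let $t'>t$. For any non-edge $e$ of $G$, condition (ii) at $G+e$ gives $Q(A^c\mid G)\ge e^{-\epsilon}Q(A^c\mid G+e)$. Hence
$$
Q(A\mid G+e)\ge Q(A\mid G)-\epsilon . \tag{11}
$$
Let $N$ count the edges that are exposed just before they arrive. On $\{\epsilon Z\le y\}$, (11) gives $Q_1\ge e^{-y}Q_0-\epsilon N$. Also $Q_1\ge e^{-y}(Q_0-N)$, because the right side is not positive when $N\ge1$. So (10) holds with $\Gamma^*=\min(1,\epsilon e^y)N$.

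Write $p_i(u)=\mu(\alpha_i^0+\beta_j^0+u)$. The arrival time of $(i,j)$ has density $p_i(u)\{1-p_i(u)\}$ and is independent of all other entries. Therefore
$$
\mathbb EN=\sum_i\int_t^{t'}p_i(u)\,\mathbb P_{j,u}\big(x_{i,j}=0,\ (i,j)\text{ is exposed}\big)\,du\le M_j .
$$

For the last assertion, add first the $N'$ new edges that lie in $\mathcal E_j$, using (11). The remaining additions are protected. This gives (10) with $\Gamma^*=\epsilon N'$, and $\mathbb EN'\le|\mathcal E_j|\Delta_j$. ∎

We also need a change of measure. Let $T=\{|b_j-\mathbb E_{j,t'}b_j|\le K\sqrt m\}$, so that $\mathbb P_{j,t'}(T^c)\le K^{-2}$. By Taylor's formula, the log-likelihood ratio of $t''$ to $t'$ is
$$
(t''-t')(b_j-\mathbb E_{j,t'}b_j)-(1+o(1))v_j(t''-t')^2/2 .
$$
Thus, for $j$-observable $A$,
$$
\mathbb P_{j,t''}(A)\ge\exp\Big\{-K\sqrt m\,|t''-t'|-(1+o(1))\frac{v_j(t''-t')^2}{2}\Big\}\,\mathbb P_{j,t'}(A\cap T). \tag{12}
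$$

**Proof of Theorem 1.** In case (a), if $\ell<\sqrt{\log n}$, replace $\ell$ by $0$. This changes $R_j$ by $o(\rho)$, which will be absorbed below.

Suppose that the infimum in the theorem is at least $\pi>0$ along a subsequence. Fix $c'\in(c,1)$ and use the prior above with $\Delta_j=2c'R_j(\theta^0,\ell)$. Put $\hat\tau_j=\hat\beta_j-\beta^0_j$, and call $j$ *correct* if $|\hat\tau_j-\tau_j|<\Delta_j/2$. By (3), for large $n$ and every value of $\tau$, all indices are correct with probability at least $\pi$.

*Step 1: choice of an actor.* Let $\mathcal C_j$ be the event that all indices other than $j$ are correct. Split it into the $j$-observable events
$$
A_j^+=\mathcal C_j\cap\{\hat\tau_j\ge\Delta_j/2\},\qquad A_j^-=\mathcal C_j\cap\{\hat\tau_j<\Delta_j/2\}.
$$
The events "$j$ is the only incorrect index" are disjoint, so
$$
\sum_{j<n}\big\{\mathbb P_{j,0}(A_j^+)+\mathbb P_{j,\Delta_j}(A_j^-)\big\}\le3 .
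$$
By this bound, (8) and Markov's inequality, some $j$ satisfies
$$
\mathbb P_{j,0}(A_j^+)+\mathbb P_{j,\Delta_j}(A_j^-)\le C/n,\qquad M_j\le C\sigma m\Delta_j . \tag{13}
$$
In case (c) we may also require $|\mathcal E_j|\le C|\mathcal E|/n$, where $\mathcal E_j$ is the part of $\mathcal E$ in column $j$.

*Step 2: a balanced parameter value.* The functions $t\mapsto\mathbb P_{j,t}(A_j^\pm)$ are continuous, and their sum is at least $\pi$. By (13) they cross at some $t^*$, where both are at least $\pi/2$. The definition of $\Delta_j$ implies
$$
v_jt^*\le c'\psi(v_j,\infty)\qquad\text{or}\qquad v_j(\Delta_j-t^*)\le c'\psi(v_j,\ell).
$$
In the first case let $A=A_j^+$ and $t''=0$. In the second let $A=A_j^-$ and $t''=\Delta_j$. Scaling down the relevant maximizer in (2), we can write $v_j|t''-t^*|=x+z$ with $x,z\ge0$ and
$$
\frac{x^2}{2v_j}+\epsilon z\le c'\log n .
$$
In the second case we also have $\epsilon z\le c'\ell$.

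*Step 3: moving to the endpoint.* Let $t'$ lie between $t^*$ and $t''$, at distance $z/v_j$ from $t^*$. Choose $K$ with $K^{-2}=\pi/8$. Apply Lemma 3 from $t^*$ to $t'$ with $y=\epsilon\{\mathbb EZ+K(\mathbb EZ)^{1/2}\}$. By (9) and $\epsilon\le1$,
$$
\mathbb P(\epsilon Z>y)\le\pi/8,\qquad y\le(1+o(1))\epsilon z+K\sqrt{2\epsilon z}.
$$
Now apply (12) from $t'$ to $t''$. We obtain
$$
\mathbb P_{j,t''}(A)\ge n^{-c'-o(1)}(\pi/4-\Gamma).
$$
This contradicts (13) if $\Gamma\to0$.

*Step 4: the exposure term.* We have $\Gamma=0$ in the first case of Step 2, and also when $z=0$. Otherwise $z^*>0$, so $v_j\epsilon^2<2\log n$ and $m\epsilon\Delta_j\le C\log n$. Then (13) gives $\epsilon M_j\le C\sigma\log n$. If $\sigma=0$, we are done. The remaining cases are as follows.

- In case (a), $z>0$ forces $\ell\ge\sqrt{\log n}$. Hence $y\le(c'+o(1))\ell$ and $\Gamma\le Ce^{y-\ell}\log n\to0$.
- In case (b), $\Gamma\le M_j\le C\sigma\log n/\epsilon\to0$.
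- In case (c), we take $\Gamma=\epsilon|\mathcal E_j|\Delta_j\le C|\mathcal E|\log n/(mn)\to0$. ∎

### A.2 Proof of Lemma 1

We use the inequality of Freedman (1975). If a martingale starts at zero, has increments bounded in absolute value by $b$, and has conditional variances summing to at most $V$, then it exceeds $t>0$ with probability at most $\exp[-t^2/\{2(V+bt)\}]$.

Set $\lambda=(2/a)\{1+\log(4/a)\}$ and $C_0=26/a^2$. Let $S$ be a uniform $w$-subset of $\{1,\dots,m\}$, and put $H(\mathbf x,S)=\sum_{i\in S}x_i$. For $|\mathbf x|=d$, define
$$
\phi(d)=-\log\mathbb E\,e^{-\lambda H(\mathbf x,S)} .
$$
Then $\phi(0)=0$ and $\phi(m)=\lambda w$.

Let $\tilde{\mathbb P}$ be the law of $S$ reweighted by $e^{-\lambda H}$. This reweighting cannot increase the mean of $H$. So, by symmetry, each zero $i$ of $\mathbf x$ satisfies
$$
\tilde{\mathbb P}(i\in S)=\frac{w-\tilde{\mathbb E}H}{m-d}\ge\frac wm .
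$$
It follows that
$$
\phi(d+1)-\phi(d)=-\log\{1-(1-e^{-\lambda})\tilde{\mathbb P}(i\in S)\}\ge\frac{w}{2m}.
$$
Extend $\phi$ by linear interpolation. Its inverse is increasing and $(2m/w)$-Lipschitz.

Let $S_1,S_2,\dots$ be independent copies of $S$, and define
$$
F(\mathbf x)=\min_{\nu\ge1}\{\log\nu+\lambda H(\mathbf x,S_\nu)\},\qquad D=\phi^{-1}\circ F .
$$
The term $\nu=1$ shows that $0\le F\le\lambda w$, so the minimum may be restricted to $\nu\le e^{\lambda w}$. We show that (a)–(c) hold with probability tending to one over the sets. One such realization is then fixed.

*Property (a).* Adding a one increases each term by $0$ or $\lambda$. Adding it outside a given minimizing set leaves $F$ unchanged. So (a) holds for every realization.

*Property (b).* For fixed $\mathbf x$ and real $u$, write $\phi=\phi(|\mathbf x|)$. Then
$$
\sum_{\nu\ge1}\mathbb P\{\log\nu+\lambda H(\mathbf x,S_\nu)\le\phi+u\}=\mathbb E\big\lfloor e^{\phi+u-\lambda H(\mathbf x,S)}\big\rfloor\in[e^u-1,e^u]. \tag{14}
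$$
For $u\ge0$, the union bound and independence give, respectively,
$$
\mathbb P(F(\mathbf x)\le\phi-u)\le e^{-u},\qquad \mathbb P(F(\mathbf x)>\phi+u)\le\exp(1-e^u)\le e^{-u}. \tag{15}
$$
Take $u=2\log n$. Since $2^m\exp(1-n^2)\to0$, with probability tending to one we have $F(\mathbf x)\le\phi(|\mathbf x|)+2\log n$ for all $\mathbf x$. This implies (b).

*Property (c).* Fix a product measure $P$ with means in $[a,1-a]$, and an integer $0\le u\le3\log n$. Put
$$
W=P\{\mathbf x:|F(\mathbf x)-\phi(|\mathbf x|)|>u\}.
$$
This is a function of the sets, and $\mathbb EW\le2e^{-u}$ by (15).

Let $W_\nu$ be the same quantity with the $\nu$th term omitted from the finite minimum. Omitting a term that exceeds $\phi+u$ does not affect whether $|F-\phi|>u$. Hence
$$
|W-W_\nu|\le g_\nu:=P\{\mathbf x:\log\nu+\lambda H(\mathbf x,S_\nu)\le\phi(|\mathbf x|)+u\}.
$$
By (14), $\sum_\nu\mathbb Eg_\nu\le e^u\le n^3$.

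We next bound $g_\nu$ for every value of $S_\nu$. If $|\mathbf x|\le(1-a/2)m$, a uniform $S$ avoids all ones of $\mathbf x$ with probability at least $(a/4)^w$. Thus $\phi(|\mathbf x|)\le w\log(4/a)$. As $u\le w$, the event defining $g_\nu$ then forces $H(\mathbf x,S_\nu)\le aw/2$. Hoeffding's inequality gives
$$
g_\nu\le e^{-a^2m/2}+e^{-a^2w/2}\le n^{-12}.
$$

Reveal the sets in order, with filtration $\mathcal F_\nu$. Since $W_\nu$ does not depend on $S_\nu$, the Doob martingale of $W$ has increments
$$
\mathbb E(W-W_\nu\mid\mathcal F_\nu)-\mathbb E(W-W_\nu\mid\mathcal F_{\nu-1}).
$$
These are bounded by $2n^{-12}$. Their conditional variances sum to at most $\sum_\nu\mathbb Eg_\nu^2\le n^{-9}$. By Freedman's inequality,
$$
\mathbb P(W>2e^{-u}+n^{-3})\le e^{-n^3/4}.
$$

Take a union bound over $u$ and over a grid of mesh at most $n^{-4}$ in $[a,1-a]^m$ with at most $n^{5n}$ points. Every admissible product measure is within total variation distance $n^{-3}$ of a grid measure. So, with probability tending to one, $W\le2e^{-u}+2n^{-3}\le4e^{-u}$ for all $P$ and $u$. The Lipschitz bound on $\phi^{-1}$ gives (c). ∎

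### A.3 Proof of Theorem 2

For a column $\mathbf x$, put $g(\mathbf x)=|\mathbf x|-D(\mathbf x)+h$. By Lemma 1(b), $g(\mathbf x)\ge\log(\Lambda/\eta)/\epsilon'>0$ for every $\mathbf x$. The Laplace mass removed in Step 2 is therefore
$$
\chi(\mathbf x)=\tfrac12e^{-\epsilon'g(\mathbf x)}\le\frac{\eta}{2\Lambda}\le\frac12 .
$$
This proves the bound on the density.

Let $\mathbf x'$ be obtained by adding a one to $\mathbf x$. By Lemma 1(a), $|g(\mathbf x')-g(\mathbf x)|\le\Lambda$. The mean value theorem gives $|\chi(\mathbf x')-\chi(\mathbf x)|\le\eta\epsilon/2$. Hence the normalizing constants $1-\chi$ differ by a factor of at most $e^{\eta\epsilon}$.

The edge also changes one actor degree and one event degree. On the intersection of their supports, the two joint output densities thus differ by a factor of at most
$$
\exp(\epsilon'+\eta\epsilon+\eta\epsilon)=e^\epsilon .
$$
Since $D(\mathbf x')\ge D(\mathbf x)$, the support for the larger graph is contained in the support for the smaller one. So every deletion is protected, which is condition (ii).

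If $D(\mathbf x')=D(\mathbf x)$, the supports coincide and the addition is protected as well. At most $nw\le\sigma mn$ non-edges are therefore exposed at any graph, which is condition (i).

Finally, Lemma 1(c) and a union bound give $D(X_j)\ge b_j-3\Lambda\log n$ for all $j$, with probability $1-O(n^{-2})$. On this event $\tilde b_j-b_j\ge-h-3\Lambda\log n$. Since $\Lambda\le C/\sigma$, this is (4). ∎

### A.4 Proof of Lemma 2

Let $\gamma$ be the average of $\check\beta_j-\beta_j$ over $j\le n$. Put
$$
f_i=\check\alpha_i-\alpha_i+\gamma,\qquad g_j=\check\beta_j-\beta_j-\gamma,\qquad\xi_i'=\xi_i-\omega .
$$
Then $\sum_jg_j=0$ and $\sum_i\xi'_i=\sum_j\zeta_j$. Minkowski's inequality gives $\mathbb E\omega^2\le C(n\rho_0)^2$.

Compare (5) at $\check\theta$ and at $\theta$. Since $\mu'$ is bounded below on $[-2B,2B]$, Taylor's formula yields
$$
n\|f\|_2^2+m\|g\|_2^2=\sum_{i,j}(f_i+g_j)^2\le C(f^\top\xi'+g^\top\zeta).
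$$
By the Cauchy–Schwarz inequality, the left side is at most
$$
C\big(\|\xi'\|_2^2/n+\|\zeta\|_2^2/m\big)=O_p(mn\rho_0^2).
$$
Hence $\|f\|_1=O_p(m\rho_0)$.

With probability tending to one, all $\tilde b_j$ lie in $(0,m)$, so all $\beta'_j$ exist. Put $\delta_j=\beta'_j-\gamma-\beta_j$. Then $\check\alpha_i+\beta'_j=\alpha_i+\beta_j+f_i+\delta_j$, and so
$$
\sum_i\{\mu(\alpha_i+\beta_j+\delta_j)-\mu(\alpha_i+\beta_j)\}=\zeta_j+O(\|f\|_1).
$$
The right side is $o_p(m)$ uniformly in $j$. Monotonicity gives $\max_j|\delta_j|=o_p(1)$. The mean value theorem then gives
$$
\delta_j=(1+o_p(1))\zeta_j/v_j+O_p(\rho_0).
$$
In particular $\delta_n=O_p(\rho_0)$. As $\tilde\beta_j-\beta_j=\delta_j-\delta_n$, the stated expansion follows. Also $|\hat v_j-v_j|\le\|f\|_1+m|\delta_j|=o_p(m)$.

The expansion implies $\|\tilde\beta-\beta\|_1=O_p(n\rho_0)$. All $\tilde\alpha_i$ exist with probability tending to one, and
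$$
\sum_j\{\mu(\tilde\alpha_i+\beta_j)-\mu(\alpha_i+\beta_j)\}=\xi_i+O_p(n\rho_0).
$$
The same monotonicity argument bounds $|\tilde\alpha_i-\alpha_i|$. ∎

### A.5 Proof of Theorem 3

By Theorem 2 and Hoeffding's inequality, both releases satisfy the assumptions of Lemma 2 with
$$
\rho_0=m^{-1/2}+(m\epsilon)^{-1}=o(\rho).
$$
Indeed, $\|\zeta\|_\infty/m=O_p(\rho)$ and $\|\xi\|_\infty/n=O_p\{(m/n)^{1/2}\rho\}$. This proves the claims about $\tilde\alpha$.

Write $\zeta_j=u_j+z_j$, where $u_j=b_j-\mathbb Eb_j$ and $z_j=\tilde b_j-b_j$. With probability at least $1-2/n$, all $|u_j|$ are at most $\sqrt{m\log n}$, which is $o(m)$. For $x$ in this range, Bernstein's inequality gives
$$
\mathbb P(|u_j|\ge x)\le2\exp\{-(1-o(1))x^2/(2v_j)\}.
$$
Define
$$
Y_j=\frac{u_j^2}{2v_j}\mathbf 1\{|u_j|\le\sqrt{m\log n}\}+\epsilon|z_j| .
$$
The last tail bound and the conditional density bound on $z_j$ imply $\mathbb E\exp\{(1-5\eta/2)Y_j\}\le C$.

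Put $\kappa=(1-3\eta)^{-1}$, so that $(1-5\eta/2)\kappa>1$. By Markov's inequality and a union bound, with probability tending to one,
$$
\frac{u_j^2}{2v_j}+\epsilon|z_j|\le\kappa\log n\quad\text{for all }j .
$$
The pair $(|u_j|/\kappa,|z_j|/\kappa)$ is then feasible for $\psi(v_j,\infty)$. Hence $|\zeta_j|\le\kappa\psi(v_j,\infty)$.

For Algorithm 1, (4) and $\sigma/\epsilon\to\infty$ bound the negative part of $z_j$ by
$$
z_j^-\le\kappa\ell/\epsilon+o(\log n/\epsilon).
$$
The pair $(|u_j|/\kappa,\min\{z_j^-/\kappa,\ell/\epsilon\})$ is feasible for $\psi(v_j,\ell)$. Thus, for either release, with probability tending to one,
$$
-\kappa\psi(v_j,\ell)-o(m\rho)\le\zeta_j\le\kappa\psi(v_j,\infty)\quad\text{for all }j .
$$
Combining this with Lemma 2, (3) and (6) gives
$$
|\hat\beta_j-\beta_j|\le R_j+(\kappa-1)\frac{\psi(v_j,\infty)}{v_j}+o_p(\rho)\le(2\kappa-1+o_p(1))R_j .
$$
Choose $\eta$ so that $2\kappa-1<c$. ∎

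### A.6 Proof of Theorem 4

Let $\Delta_1$ be the claimed rate. In both regimes $1\le L\le\log n$ for large $n$.

*Upper bound.* Take $\eta=1/4$. Use Algorithm 1 if $\sigma\ge\epsilon\log n$, and the untruncated release in the other regime. By Hoeffding's inequality, together with (4) or the Laplace tail bound, $\min_j\zeta_j\ge-Cm\Delta_1$ with probability tending to one. With $\rho_0$ as in Section A.5, we have $\|\zeta\|_1/n=O_p(m\rho_0)$ and $\rho_0\le\Delta_1$. By Lemma 2, $U_j=\tilde\beta_j+C\Delta_1$ satisfies (7) with $\Delta=2C\Delta_1$ when $C$ is large enough.

*Lower bound.* Let $\Delta\le\rho$, and suppose that (7) holds with $\Delta/10$ in place of $\Delta$. Use the prior of Section A.1 with $\theta^0=0$ and all $\Delta_j=\Delta$. Define the $j$-observable events
$$
A_j=\{U_l\ge\beta_l\text{ for all }l\ne j\}\cap\{U_j<\Delta\}.
$$
The events "only $j$ is not covered" are disjoint, so $\sum_j\mathbb P_{j,\Delta}(A_j)\le3$.

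On the event in (7), at most $(n-1)/10$ indices have $U_j-\beta_j\ge\Delta$. Counting the indices with $\tau_j=0$ gives
$$
\frac13\sum_j\mathbb P_{j,0}(A_j)\ge(0.3-0.1)(n-1).
$$
So at least a fifth of the indices have $\mathbb P_{j,0}(A_j)\ge1/2$. By (8) and Markov's inequality, one of them also satisfies
$$
\mathbb P_{j,\Delta}(A_j)\le C/n,\qquad M_j\le C\sigma m\Delta . \tag{16}
$$

Let $c_0$ be a small constant. If $\Delta=c_0(\log n/m)^{1/2}$, then (12) with $K=2$ gives $\mathbb P_{j,\Delta}(A_j)\ge n^{-1/2}/4$. This contradicts (16).

If $\Delta=c_0L/(m\epsilon)$, apply Lemma 3 from $0$ to $\Delta$, with $y=L/2$ and $T$ the whole space. Markov's inequality gives $\mathbb P(\epsilon Z>y)\le c_0$. In the first regime,
$$
\Gamma\le\epsilon e^yM_j\le Cc_0Le^{-L/2}\le Cc_0 .
$$
In the second, $\Gamma\le M_j\le Cc_0$. For small $c_0$ we get $\mathbb P_{j,\Delta}(A_j)\ge e^{-L/2}/4\ge n^{-1/2}/4$, which again contradicts (16).

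Thus $\Delta^*$ is at least a constant multiple of each term of $\Delta_1$. ∎

### A.7 Proof of Theorem 5

*Upper bound.* If $k<\epsilon mn$, then (1) holds, and we use the untruncated release and Lemma 2.

If $k\ge\epsilon mn$, then $k/(n\log n)\to\infty$. Apply Lemma 1 with $w=\lfloor ak/(4n)\rfloor$, and release
$$
\tilde b_j=m-D(\mathbf 1-X_j).
$$
Treat the rows in the same way, using the lemma in dimension $n$ with $w=\lfloor ak/(4m)\rfloor$. By Lemma 1(a), at most $ak/2$ deletions change the output at any graph. So this deterministic release is $(0,k)$-relaxed.

For both rows and columns, $\Lambda\asymp mn/k$. By Lemma 1(c), each released degree differs from the true degree by a quantity with second moment $O(\Lambda^2)$. The part of the tail beyond $u=\lfloor3\log n\rfloor$ contributes only $O(n^2\cdot n^{-3})$. The largest difference is $O_p(\Lambda\log n)=o_p(m)$. Lemma 2 applies with $\rho_0=\rho_*$ and gives $n^{-1/2}\|\tilde\beta-\beta\|_2=O_p(\rho_*)$.

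*Lower bound.* We adapt the packing method of Hardt and Talwar (2010). By the Gilbert–Varshamov bound, there are at least $e^{c_1n}$ vectors $\mathbf u\in\{0,1\}^{n-1}$ at pairwise Hamming distance at least $n/4$, for a constant $c_1>0$ and large $n$. Consider the parameters $\alpha=0$, $\beta=\Delta\mathbf u$, with $\Delta\le B$. The events
$$
A_{\mathbf u}=\{n^{-1/2}\|\hat\beta-\Delta\mathbf u\|_2<\Delta/4\}
$$
are disjoint. Suppose that each has probability at least $1/2$ under its own parameter.

Fix $\mathbf u$. Let $\mathbb P_t$ correspond to $\beta=t\Delta\mathbf u$, with edge probabilities $p_{i,j}$. Differentiating the product measure gives
$$
\frac{d}{dt}\mathbb P_t(A_{\mathbf u})=\Delta\sum_{i,\,j<n}u_j(1-p_{i,j})\,\mathbb E_t\Big[x_{i,j}\big\{Q(A_{\mathbf u}\mid X)-Q(A_{\mathbf u}\mid X-(i,j))\big\}\Big].
$$
The difference in braces is at most $\epsilon Q(A_{\mathbf u}\mid X)$ for a protected edge, and at most $Q(A_{\mathbf u}\mid X)$ for an exposed edge. So the derivative is at most $\Delta(\epsilon mn+k)\mathbb P_t(A_{\mathbf u})$. Integrating and summing over $\mathbf u$ yields
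$$
1\ge\sum_{\mathbf u}\mathbb P_0(A_{\mathbf u})\ge\tfrac12\exp\{c_1n-\Delta(\epsilon mn+k)\}.
$$
Hence $\Delta\ge c_2/(m\epsilon+k/n)$ for a constant $c_2>0$.

The pairwise Kullback–Leibler divergences are at most $mn\Delta^2/8$. Fano's inequality therefore also forces $\Delta\ge c_3m^{-1/2}$ for a constant $c_3>0$. Taking $\Delta$ to be a sufficiently small multiple of $\rho_*$ violates one of these two bounds. ∎
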